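# The Worst-Case Cost of Exact Repair for Symmetric Multiple Descriptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An i.i.d. source is stored at equal rates on $n$ nodes, and any $m\le n-1$ nodes must reproduce it with distortion at most $D_m$. We ask by what factor the optimum rate can grow if every node must also be exactly recoverable from the others. We find the supremum of this factor over all finite-alphabet sources and distortion measures. It is $7/6$, $29/24$ and $73/60$ for $n=3,4,5$, and $n/(n-1)$ for $n\ge6$. The uniform source with Hamming distortion approaches these values as its alphabet grows. We also show that any code with $n-1$ descriptions can be converted into a repairable code on $n$ nodes using extra storage equal to $1+\frac12+\dots+\frac1{n-1}$ descriptions, and that no smaller amount suffices for all sources. For $f\le4$ simultaneous failures, the erasure-coding factor $n/(n-f)$ is optimum in the worst case exactly when $n\ge4f+2$.

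## I. Introduction

A multiple description code [3], [4], [5] spreads a source over several nodes, so that the reconstruction improves with the number of nodes that are read. A storage system must in addition rebuild nodes that fail [6]. The two goals compete, since new information in a node helps the reader but is hard to rebuild.

Høst-Madsen, Yang, Kim and Lee [1] asked how much extra storage repair requires. They solved a Gaussian problem with two nodes and a dedicated repair node. For distributed repair, where the $n$ nodes carry the repair information themselves, they gave an achievable rate without a matching converse. For $n=3$ they compared it with two baselines:

1. the rate of $n$ descriptions without repair, at most $n-1$ of which are read;
2. the rate of $n-1$ descriptions without repair.

They concluded that the descriptions should be designed for repair from the start.

We determine how much such a design can guarantee. For every $n$ we find the largest possible ratio between the optimum distributed repair rate and each of the two baselines. Against the first baseline, adding a parity to an ordinary code costs a factor $n/(n-1)$. For $n\le5$ we give a construction that does better for every source, and prove that its factor cannot be lowered. For $n\ge6$ there are sources for which no design improves on the parity, in the limit of large alphabets. For three Gaussian descriptions, the construction reduces the overhead in [1] over the second baseline by a factor of at least three in a low-rate limit.

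Repair of multiple descriptions was also studied by Chan and Ho [7] and, for practical quantizers, in [8]. A journal version [2] of [1] reports optimality in some special cases; our comparisons refer to [1]. Ahmed and Wagner [9] combine uncoded source symbols with systematic erasure codes, which is essentially our baseline code. Their converses concern the binary source with erasure distortion and no excess rate. We know of no earlier determination of either ratio.

Two of our tools are borrowed. Short parity groups placed on subsets of nodes come from the layered regenerating codes of Tian et al. [11], and Tian and Chen [10] applied erasure codes to selected parts of descriptions. Telescoping Han's inequality [12] over decoding levels is the standard converse method in multilevel diversity coding [13], [14], and was used for Gaussian descriptions in [15]. In multilevel diversity coding the data that each decoder recovers are prescribed. Here the code chooses them, and the main work is to solve the resulting extremal problem for families of sets.

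We write $I_n=\{1,\dots,n\}$, $M_S=(M_i)_{i\in S}$, and $\mathcal H_n=1+\frac12+\dots+\frac1n$. Logarithms written $\log$ have base 2.

## II. Problem Description

The source is i.i.d. Except in Section IV-B, the source and reconstruction alphabets are finite. Fix $2\le k<n$, finite nonnegative distortion measures $d_1,\dots,d_k$, and targets $D_1,\dots,D_k$.

A code of length $l$ and rate $R$ stores on node $i$ a function $M_i$ of $X^l$ that takes at most $2^{lR}$ values. It has a decoder $g_S$ for each set $S$ of nodes with $1\le|S|\le k$. The rate $R$ is achievable if some sequence of codes with $l\to\infty$ satisfies

$$\limsup_{l\to\infty}\ \max_{|S|=m}E\,d_m\big(X^l,g_S(M_S)\big)\le D_m,\qquad m=1,\dots,k,$$

where distortion is averaged over the $l$ letters. Let $R_n$ and $R_{n-1}$ be the infima of the achievable rates with $n$ and with $n-1$ nodes.

A sequence of $n$-node codes is *repairable* if $M_{I_n}$ can be computed from $M_S$, with error probability tending to zero, for every $S$ of size $k$. Let $R_n^*$ be the infimum of the rates achievable by repairable codes. Then

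$$R_{n-1}\le R_n\le R_n^*.$$

We take $k=n-1$ unless stated otherwise. This is the exact distributed repair problem of [1], and $R_n^*$ is the optimum of the total rate called $R_t$ there. As in [1], we count storage and do not count repair traffic.

Suprema of ratios are taken over all sources, distortion measures and targets for which the denominator is positive and finite.

## III. Three Nodes

The smallest case already shows the construction and the source for which it is tight. The *$q$-ary Hamming problem* has $X$ uniform on $q$ values and Hamming distortion at every level. For this problem we write $v_m=1-D_m$.

**Theorem 1.** *Let $n=3$. For every source, $R_3^*\le\frac76R_2$. For the $q$-ary Hamming problem with $0\le v_1\le v_2\le1$,*

$$\rho\log q-8\le R_3^*\le\rho\log q,\qquad \rho=\max\Big\{v_1,\ \frac{v_2}2,\ \frac{v_1}2+\frac{v_2}3\Big\}.$$

*Proof.* Take a code with two descriptions $W_1,W_2$ of $b$ bits each, and apply it to three source blocks. In block $t$, node $t$ stores $W_2$ and the other two nodes both store $W_1$.

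Each node now holds one string $W_2$ that has no copy. Cut it in half, and assign one half to each of the other two nodes. Each node stores the XOR of the two halves assigned to it.

A single node has one description of every block. Two nodes recover both descriptions of every block, and hence can rebuild the third node. A node stores $3b+b/2$ bits for three blocks, which gives the factor $7/6$.

For the Hamming problem, store a fraction $p_s$ of the letters on $s$ nodes each, for $s=1,2,3$, spread evenly. Protect the letters stored only once by the parity above. This achieves

$$v_1=\frac{p_1+2p_2+3p_3}3,\qquad v_2=p_1+p_2+p_3,\qquad R=\Big(\frac{p_1}2+\frac{2p_2}3+p_3\Big)\log q.$$

Use only $p_1$ if $v_1\le v_2/3$, use $p_1$ and $p_2$ if $v_2/3\le v_1\le2v_2/3$, and use $p_2$ and $p_3$ otherwise. In each case the rate is $\rho\log q$.

For the converse, Fano's inequality gives $mR\ge v_m\log q-1$ for $m=1,2$. The bound with $v_1/2+v_2/3$ is the case $n=3$, $j=k=2$, $u_1=1/2$ of Proposition 7 below. ∎

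At $(v_1,v_2)=(\frac13,\frac23)$ we have $\rho=\frac76\cdot\frac13$. Without repair, each node can store a third of the letters at rate $\frac13\log q$. So $7/6$ cannot be lowered against either baseline.

## IV. General $n$ Nodes

The parity of Section III extends to any set $G$ of $r+1$ nodes in which node $i$ holds a string $Z_i$, all of the same length. Cut $Z_i$ into $r$ equal pieces $Z_i^j$, indexed by $j\in G\setminus\{i\}$, and let node $j$ also store

$$\bigoplus_{i\in G\setminus\{j\}}Z_i^j.$$

If node $i$ is missing, the other $r$ nodes recover each piece $Z_i^j$ from the parity on node $j$. We call this a *parity group* on $G$. It multiplies the storage by $1+1/r$. Padding strings to make them divisible does not affect the asymptotic rate.

Taking $G=I_n$ gives the baseline.

**Proposition 2.** *For every source, $R_n^*\le\frac n{n-1}R_n$.*

The alternative is to start from only $n-1$ descriptions. The additional node must then supply a new description to every set of readers that contains it. A nested sequence of parity groups achieves this. Put

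$$c_n=\frac{n-1+\mathcal H_{n-1}}n.$$

**Theorem 3 (Conversion).** *For every source, $R_n^*\le c_nR_{n-1}$.*

*Proof.* Take a code with descriptions $W_1,\dots,W_{n-1}$ of $b$ bits each. Apply it to $n!$ source blocks, one for each bijection $\sigma:\{0,\dots,n-1\}\to I_n$. In block $\sigma$ we say that node $\sigma(r)$ has *role* $r$. For $r\ge1$, this node stores the description $W_r^\sigma$ of the block. The node with role 0 stores no description of it.

Fix $r\in I_{n-1}$ and a set $G$ of $r+1$ nodes. The descriptions $W_r^\sigma$ with $\sigma(\{0,\dots,r\})=G$ are spread evenly over the nodes of $G$. Concatenate those on each node, and protect the resulting strings by a parity group on $G$. Do this for all $r$ and $G$, so that every description lies in exactly one group.

The total storage per block is

$$\sum_{r=1}^{n-1}\Big(1+\frac1r\Big)b=(n-1+\mathcal H_{n-1})\,b.$$

By symmetry it is shared equally among the $n$ nodes.

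Suppose that $m\le n-1$ nodes are read, and let $Q$ be their set of roles in block $\sigma$.

- If $0\notin Q$, they hold $m$ distinct descriptions of the block.
- If $0\in Q$, they hold $m-1$. Let $r$ be the smallest role outside $Q$. The roles $0,\dots,r-1$ are all present, so they recover $W_r^\sigma$ from its parity group.

In both cases they obtain $m$ distinct descriptions and can use a level-$m$ decoder of the original code.

Finally, a failure removes at most one node from each group. The survivors therefore recover all descriptions and recompute the failed node without error. ∎

The main result is that one of these two codes is always best in the worst case.

**Theorem 4 (Worst-case cost of repair).** *For every $n\ge3$,*

$$\sup\frac{R_n^*}{R_n}=\min\Big\{c_n,\frac n{n-1}\Big\},\tag{1}$$

$$\sup\frac{R_n^*}{R_{n-1}}=c_n.\tag{2}$$

*The $q$-ary Hamming problem with $D_m=1-m/n$ approaches the supremum in (1) as $q\to\infty$.*

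We have $c_n\ge n/(n-1)$ exactly when $\mathcal H_{n-1}-1\ge n/(n-1)$, that is, when $n\ge6$. The first values are as follows.

| $n$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $\sup R_n^*/R_n$ | 7/6 | 29/24 | 73/60 | 6/5 | 7/6 |
| $\sup R_n^*/R_{n-1}$ | 7/6 | 29/24 | 73/60 | 437/360 | 169/140 |

In particular, repair of one failure never raises the rate by more than the fraction $13/60$, for any source and any $n$.

The converse charges each source symbol according to which sets of nodes reproduce it. We develop it for general $k$, from here through (8).

An *up-set* is a family $\mathcal A$ of nonempty subsets of $I_n$ that is closed under taking supersets. A set $T$ with $|T|\ge2$ is *robust* for $\mathcal A$ if $T\setminus\{i\}\in\mathcal A$ for every $i\in T$. Let $a_m$ be the fraction of $m$-sets that belong to $\mathcal A$, and let $b_m$ be the fraction of $(m+1)$-sets that are robust. Define

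$$\phi_m=\frac{a_m}m,\qquad\beta_m=\frac{b_m}{m(m+1)}.$$

The *cost* of the empty family is zero. The cost of any other up-set is

$$C(\mathcal A)=\frac1k+\sum_{m=1}^{k-1}\beta_m.$$

Suppose that each source letter consists of $\kappa$ independent uniform $q$-ary symbols, and that the decoders output an estimate of each symbol. For each of the $\kappa l$ positions $e$, let $\mathcal A_e$ be the up-set generated by the sets $S$ whose decoder is correct at position $e$. This family is random, since it depends on $X^l$.

**Lemma 5.** *For this source, every repairable sequence of codes of rate $R$ satisfies*

$$R\ge\frac{\log q}l\,E\sum_eC(\mathcal A_e)-2^n\kappa-o(1).$$

The proof is in Appendix A. To use the lemma we need lower bounds on the cost. Call a nonempty up-set *visible* if it contains a singleton, and *hidden* otherwise.

**Lemma 6.** *Every up-set satisfies*

$$\beta_m\ge\phi_m-\phi_{m+1}\quad(1\le m<n),\qquad C(\mathcal A)\ge\phi_m\quad(1\le m\le k).\tag{3}$$

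*Every visible up-set also satisfies*

$$\beta_m\ge\frac{\phi_m-1/n}{n-m}\ge0\qquad(1\le m<n),\tag{4}$$

$$\sum_{m=1}^{j-1}\beta_m\ge\frac{j-1}{n-1}\Big(\phi_1-\frac1n\Big)\qquad(2\le j\le n).\tag{5}$$

*Proof.* An $(m+1)$-set outside $\mathcal A$ has no $m$-subset in $\mathcal A$. One inside $\mathcal A$ has at most $m$ such subsets, unless it is robust, when it has $m+1$. Averaging gives $(m+1)a_m\le ma_{m+1}+b_m$, which is the first part of (3). The second part follows by summing from $m$ to $k-1$ and using $\phi_k\le1/k$.

Suppose that $\{i\}\in\mathcal A$. All $m$-sets containing $i$ belong to $\mathcal A$, so exactly $(a_m-m/n)\binom nm$ members of size $m$ avoid $i$. Adding $i$ to these members gives distinct robust sets. Dividing by $\binom n{m+1}$ yields

$$b_m\ge\frac{m+1}{n-m}\Big(a_m-\frac mn\Big)\ge0,$$

which is (4).

For (5), let $\mathcal A$ contain $s\ge1$ singletons, so that $\phi_1=s/n$. Replace $\mathcal A$ by the up-set that these singletons generate. This preserves $\phi_1$ and does not increase any $\beta_m$. A member now either contains the first singleton, or avoids it and contains one of the other $s-1$. Hence

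$$a_j\le\frac jn+(s-1)\frac{j(n-j)}{n(n-1)}.$$

By (3), the left side of (5) is at least $\phi_1-\phi_j\ge\frac{s-1}n\cdot\frac{j-1}{n-1}$. ∎

Bounds (4) and (5) do not apply to hidden up-sets. However, a hidden symbol is useless to a reader of one node. We can therefore handle it by giving the first level enough weight.

**Proposition 7.** *Let $2\le j\le k<n$. Put $w_1=\frac{j-1}{n-1}$, $w_m=0$ for $1<m<j$, and $w_m=\frac1{n-m}$ for $j\le m<k$. Suppose that $0\le u_m\le w_m$ for $m<k$, and that*

$$u_1\ge\frac{n-k}k,\qquad U:=\sum_{m<k}u_m\le\frac nk.$$

*Put $u_k=1-kU/n$. Then the $q$-ary Hamming problem satisfies*

$$R_n^*\ge\log q\,\sum_{m=1}^k\frac{u_mv_m}m-2^n.\tag{6}$$

*Proof.* We claim that every up-set satisfies

$$C(\mathcal A)\ge\sum_{m=1}^ku_m\phi_m.\tag{7}$$

This is trivial for the empty family. For a visible up-set, use (5) for $m<j$ and (4) for $j\le m<k$. Since $\phi_m\ge1/n$, we may lower each $w_m$ to $u_m$, and obtain

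$$C(\mathcal A)\ge\frac1k+\sum_{m<k}u_m\Big(\phi_m-\frac1n\Big)=\frac{u_k}k+\sum_{m<k}u_m\phi_m.$$

This gives (7), because $u_k\ge0$ and $\phi_k\le1/k$.

For a hidden up-set, $\phi_1=0$ and

$$\sum_{m=2}^ku_m=1+\frac{n-k}n\,U-u_1\le1.$$

So (7) follows from the second part of (3).

The distortion constraints imply $\frac1lE\sum_ea_m(\mathcal A_e)\ge v_m-o(1)$. Lemma 5 with $\kappa=1$ and (7) now give (6). ∎

Take $v_m=m/n$ and $q>n$. Splitting the letters evenly among the nodes shows that $R_n\le\frac1n\log q$, and $v_1>1/q$ implies $R_n>0$. The weights $w_m$ sum to

$$\Omega_j=\frac{j-1}{n-1}+\mathcal H_{n-j}-\mathcal H_{n-k}.$$

If $w_1\ge(n-k)/k$, we can choose the $u_m$ with $U=\min\{\Omega_j,n/k\}$. Letting $q\to\infty$ in (6) gives

$$\sup\frac{R_n^*}{R_n}\ge\min\Big\{1+\frac{n-k}n\,\Omega_j,\ \frac nk\Big\}\quad\text{if }2\le j\le k\text{ and }\frac{j-1}{n-1}\ge\frac{n-k}k.\tag{8}$$

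For (2) we need one more fact about up-sets, proved in Appendix B.

**Lemma 8.** *Let $k=n-1\ge2$. If $n-1$ up-sets $\mathcal A_e$ satisfy $\sum_e\phi_m(\mathcal A_e)\ge1$ for every $m\le n-1$, then $\sum_eC(\mathcal A_e)\ge c_n$.*

*Proof of Theorem 4.* The upper bounds follow from Proposition 2, Theorem 3 and $R_{n-1}\le R_n$. The lower bound in (1) is (8) with $k=n-1$ and $j=2$, for which $\Omega_2=\mathcal H_{n-1}-1$.

For (2), let each letter consist of $n-1$ independent uniform $q$-ary symbols. Let $d_m$ be 0 if at least $m$ symbols are reproduced correctly and 1 otherwise, and put $D_m=0$. Then $R_{n-1}=\log q$. It suffices for node $i$ to store the $i$th symbol, and Fano's inequality at level $n-1$ excludes a smaller rate.

Consider a repairable sequence of $n$-node codes that meets these targets. Call a letter good if all decoders have zero distortion on it. The expected fraction of good letters tends to one.

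In a good letter, every $m$-set with $m\le n-1$ belongs to at least $m$ of the letter's $n-1$ up-sets. These up-sets therefore satisfy the hypothesis of Lemma 8. Costs are nonnegative, so Lemma 5 gives

$$R_n^*\ge c_n\log q-2^n(n-1).$$

Let $q\to\infty$. ∎

### A. Several failures

Now let $f=n-k$ nodes fail together. Erasure coding costs a factor $n/k$, and we can again ask when this is unavoidable.

**Theorem 9.** *Let $2\le k<n$, $f=n-k$, and $\pi=\sup R_n^*/R_n$. Then*

$$\pi\le\min\Big\{\frac nk,\ \frac{n-1}k+\frac{\mathcal H_{n-1}-\mathcal H_f}n\Big\}.\tag{9}$$

*Moreover:*

1. *For $f\le4$, we have $\pi=n/k$ if and only if $n\ge4f+2$.*
2. *If $k\le0.74n$, then $\pi<n/k$. If $k\ge0.76n$ and $n\ge120$, then $\pi=n/k$.*

The proof is in Appendix C.

### B. Example: the Gaussian case

The conversion operates only on stored bits, so it also applies to a unit-variance Gaussian source with squared error. For three nodes it gives

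$$R_2\le R_3^*\le\tfrac76R_2$$

at all distortions, where $R_2$ is Ozarow's rate [4]. We compare this with the Gaussian example of [1], using nats in this subsection.

That example has jointly Gaussian variables: a common variable $U$, exchangeable private variables $Y_1,Y_2,Y_3$, and a refinement $V$. Adding the information expressions for $R$ and $R_r$ in [1, Section IV-A] gives

$$2R_t\ge2I(X;U)+I(Y_1;Y_2|U)+I(X;Y_1Y_2Y_3|U)+I(X;V|Y_1Y_2U).\tag{10}$$

One node estimates $X$ from $(U,Y_1)$, and two nodes estimate it from $(U,Y_1,Y_2,V)$.

**Proposition 10.** *Every such Gaussian choice, and every time sharing of such choices, has $R_t\ge\frac14(2-D_1-D_2)$.*

*Proof.* Condition on $U$. Let $D_0\le1$ be the variance of $X$, and let $r>-\frac12$ be the correlation of $Y_1$ and $Y_2$. Let $x_s$ be the fraction of $D_0$ explained by $s$ private variables, and $x'$ the fraction explained by $(Y_1,Y_2,V)$. Then $x_s=sx_1/(1+(s-1)r)$, so

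$$x_1+x_2=x_3\Big(1+\frac{4r+2r^2}{3(1+r)}\Big)\le x_3\Big(1+\frac43|r|\Big).$$

It follows that

$$-\ln(1-r^2)-\ln(1-x_3)\ge r^2+x_3+\frac{x_3^2}2\ge x_3(1+\sqrt2\,|r|)\ge x_1+x_2.$$

Also $\ln\frac{1-x_2}{1-x'}\ge x'-x_2$ and $-\ln D_0\ge1-D_0$. Substituting in (10),

$$4R_t\ge2(1-D_0)+x_1+x'\ge2-D_0(1-x_1)-D_0(1-x')\ge2-D_1-D_2.$$

The bound is linear, so time sharing preserves it. ∎

At $(D_1,D_2)=(1-\epsilon,1-2\epsilon)$, Ozarow's rate is $R_2=\frac14\ln\frac1{1-2\epsilon}$. The Gaussian scheme of [1] needs at least $\frac34\epsilon$. The conversion needs $\frac7{24}\ln\frac1{1-2\epsilon}$, which is smaller for $0<\epsilon\le0.2$. As $\epsilon\to0$, the relative overhead over $R_2$ falls from at least $1/2$ to $1/6$.

## V. Conclusion

We have found the worst-case cost of exact distributed repair of one node, for every $n$ and against both baselines of [1]. With at most five nodes, a full parity is wasteful for every source. With six or more, it is asymptotically optimum for a large-alphabet Hamming problem.

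The converses lose a number of bits that depends on $n$, so they do not determine the repair rate of a fixed source such as the binary one. We also do not claim that $7/6$ is tight for the Gaussian source. For many failures, the critical value of $k/n$ is located only between $0.74$ and $0.76$.

## Appendix A: Proof of Lemma 5

Write $X=(X_e)$ for the $L=\kappa l$ source symbols. Let $\Theta$ record, for every decoder and position, whether the estimate is correct. Then $H(\Theta)\le2^nL$.

Fix a value $\theta$ of positive probability. This fixes all the $\mathcal A_e$. Under the conditional law, $X_e$ is a function of $M_S$ whenever $S\in\mathcal A_e$. Write $H_\theta$ for entropy under this law, and put

$$\delta=L\log q-H_\theta(X).$$

Each symbol has entropy at most $\log q$, so every set $F$ of positions satisfies

$$H_\theta(X_F)\ge|F|\log q-\delta.\tag{11}$$

Let $|T|=m+1$. Han's inequality [12], applied conditionally, states that for any random variable $Z$,

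$$\sum_{i\in T}H(M_{T\setminus\{i\}}\mid Z)\ge mH(M_T\mid Z).$$

Take $Z=X_F$, where $F$ is the set of positions $e$ for which $T$ is robust for $\mathcal A_e$. Then $X_F$ is a function of $M_{T\setminus\{i\}}$ for each $i\in T$. Removing the conditioning adds $H_\theta(X_F)$ to every entropy in the inequality, so

$$\sum_{i\in T}H_\theta(M_{T\setminus\{i\}})-mH_\theta(M_T)\ge H_\theta(X_F)\ge|F|\log q-\delta.$$

Let $h_m$ be the average of $H_\theta(M_S)$ over all $m$-sets. Averaging over $T$ and dividing by $m(m+1)$ gives

$$\frac{h_m}m-\frac{h_{m+1}}{m+1}\ge\log q\sum_e\beta_m(\mathcal A_e)-\frac\delta{m(m+1)}.\tag{12}$$

Every $X_e$ with $\mathcal A_e$ nonempty is a function of $M_{I_n}$. By (11),

$$h_n\ge\big|\{e:\mathcal A_e\ne\emptyset\}\big|\log q-\delta.\tag{13}$$

Sum (12) over $m=1,\dots,k-1$, and add $1/k$ times (13). The coefficients of $\delta$ sum to one, and we obtain

$$h_1+\frac{h_n-h_k}k\ge\log q\sum_eC(\mathcal A_e)-\delta.$$

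Now average over $\theta$. We have $Eh_1\le lR$ and $E\delta=I(X;\Theta)\le2^nL$. Repairability and Fano's inequality give

$$E(h_n-h_k)\le\max_{|S|=k}H(M_{I_n}\mid M_S)=o(l).$$

Dividing by $l$ proves the lemma. ∎

## Appendix B: Proof of Lemma 8

Put $N=n-1$. Since $\phi_N\le1/N$, the hypothesis at $m=N$ forces each $\mathcal A_e$ to contain all $N$-sets. Each therefore has $\beta_N=1/(Nn)$ and $\phi_n=1/n$. It follows that

$$\sum_eC(\mathcal A_e)=1+\frac{B-1}n,\qquad\text{where }B=n\sum_e\sum_{m=1}^N\beta_m(\mathcal A_e).$$

We must show that $B\ge\mathcal H_N$.

Let $z$ be the number of hidden up-sets. Let $x_m$ be the sum of $n\phi_m-1$ over the hidden up-sets, and $y_m$ the same sum over the visible ones. The hypothesis says that

$$x_m+y_m\ge1,\qquad1\le m\le N.$$

If $z=0$, then (4) gives $B\ge\sum_{m=1}^Ny_m/(n-m)\ge\mathcal H_N$.

Suppose that $z\ge1$. Then $x_1=-z$, so $y_1\ge z+1$. Put $x^*=\max\{0,x_1,\dots,x_N\}$. Summing the first inequality of (3) from $m$ to $N$ shows that the hidden up-sets contribute at least $x^*$ to $B$.

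Let $J=\lfloor N/2\rfloor$ and $\gamma=J/N$, so that $\gamma\in[\frac13,\frac12]$. For the visible up-sets, use (5) with $j=n-J$, and use (4) for $m\ge j$. Together with the hidden contribution, this gives

$$B\ge x^*+(1-\gamma)(z+1)+\sum_{s=1}^J\frac{1-x_{n-s}}s.\tag{14}$$

Split the sum at $P=\lfloor J/2\rfloor$. From $\phi_m\le1/m$ we have $x_{n-s}\le zs/(n-s)$, and hence

$$\sum_{s=1}^P\frac{x_{n-s}}s\le z(\mathcal H_N-\mathcal H_{N-P})\le-z\ln\Big(1-\frac\gamma2\Big).$$

The remaining terms satisfy

$$\sum_{s=P+1}^J\frac{x_{n-s}}s\le\frac{J-P}{P+1}\,x^*\le x^*.$$

Finally, $\mathcal H_J\ge\mathcal H_N+\ln\gamma$. Substituting these three bounds in (14),

$$B-\mathcal H_N\ge\ln\gamma+1-\gamma+z\Big[1-\gamma+\ln\Big(1-\frac\gamma2\Big)\Big].$$

The bracket is at least $\frac12-\ln\frac43>0$, so it suffices to take $z=1$. The right side is then concave in $\gamma$. It equals $\frac43-\ln\frac{18}5>0$ at $\gamma=\frac13$, and $1-\ln\frac83>0$ at $\gamma=\frac12$. It is therefore positive on the whole interval. ∎

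## Appendix C: Proof of Theorem 9

### A. The upper bound

Write each description as $k\cdot n!$ symbols of a large field of characteristic two. All stored symbols are then linear forms in the description symbols.

Suppose that there are $\Lambda$ description symbols in total, and that the forms on every $k$-set of nodes have rank $\Lambda-ka$. Add $a$ further forms to each node, with indeterminate coefficients. For each $k$-set, full rank is guaranteed by the nonvanishing of a determinant that is a nonzero polynomial in these coefficients. Over a large enough field, the product of the $\binom nk$ polynomials is nonzero at some point. With that choice, any $k$ nodes recover everything.

Suppose that before this step the number of symbols on a $k$-set exceeds their rank by $\Delta$. Then after it, each node stores $(\Lambda+\Delta)/k$ symbols. In the two applications below all the counts are multiples of $k$, so $a$ is an integer.

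Starting from one description per node, we have $\Delta=0$. This gives the factor $n/k$.

For the second factor, discard one description and start from the code of Theorem 3. In a parity group on $r+1$ nodes, any $r$ nodes hold exactly as many symbols as the data they determine, so their forms are independent. Different groups involve disjoint data. Hence $\Delta$ is the number of parity symbols in the groups that lie entirely inside the $k$-set.

Measured in descriptions per block, $\Lambda=n-1$ and

$$\frac\Delta k=\frac1k\sum_{r=1}^{k-1}\frac1r\frac{\binom k{r+1}}{\binom n{r+1}}=\frac1n\sum_{r=1}^{k-1}\frac{\binom{k-1}r}{r\binom{n-1}r}.$$

Insert $\big(r\binom{n-1}r\big)^{-1}=\int_0^1t^{r-1}(1-t)^{n-1-r}dt$ and use the binomial theorem. This gives

$$\frac\Delta k=\frac1n\int_0^1\frac{(1-t)^f-(1-t)^{n-1}}t\,dt=\frac{\mathcal H_{n-1}-\mathcal H_f}n,$$

which proves (9).

### B. When the factor $n/k$ can be lowered

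By (9), $\pi<n/k$ whenever

$$\frac{n-f}n\,(\mathcal H_{n-1}-\mathcal H_f)<1.\tag{15}$$

For fixed $f$, the left side increases with $n$. At $n=4f+1$ it is less than $0.867$, $0.948$, $0.977$ and $0.993$ for $f=1,2,3,4$, respectively. So (15) holds for $f\le4$ and $n\le4f+1$.

With $\alpha=k/n$, the left side of (15) is also less than $-\alpha\ln(1-\alpha)$. This is below $0.997$ when $\alpha\le0.74$.

### C. When it cannot

By (8), $\pi=n/k$ if some $j$ with $2\le j\le k$ satisfies

$$\frac{j-1}{n-1}\ge\frac fk\qquad\text{and}\qquad\Omega_j\ge\frac nk.$$

Given the first condition, the second holds whenever $\mathcal H_{n-j}-\mathcal H_f\ge1$.

Let $f\le4$ and $n\ge4f+2$, and take $j=f+2$. The first condition is equivalent to $n\ge f^2$, which holds.

- If $n\ge4f+3$, then $\mathcal H_{n-j}-\mathcal H_f\ge\mathcal H_{3f+1}-\mathcal H_f$. This is a sum of $2f+1$ reciprocals whose denominators have mean $2f+1$, so it is at least one by convexity.
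- If $n=4f+2$, direct evaluation gives $\Omega_j-n/k>0.033,\ 0.033,\ 0.030,\ 0.028$ for $f=1,2,3,4$.

Finally, let $k\ge0.76n$ and $n\ge120$, and take $j=1+\lceil(n-1)f/k\rceil$. The first condition holds by construction, and $2\le j\le\frac6{19}n+2\le k$. Moreover,

$$\mathcal H_{n-j}-\mathcal H_f\ge\ln\frac{n-j+1}{f+1}\ge\ln\frac{13n/19-1}{0.24n+1}>1,$$

because the last fraction increases with $n$ and exceeds $2.72$ at $n=120$. ∎
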